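# Decompounding without aliasing: random sums in a hidden finite Markov environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Poisson process whose rate and claim size distribution are driven by a hidden finite Markov chain is observed at equally spaced times. Observing the chain itself at these times would not in general determine its generator. We show that this aliasing does not affect the increments: at every sampling interval, the law of a finite-state Markov modulated Lévy process without jumps at the switching times is determined by the law of finitely many consecutive increments. The regimes are arbitrary and unknown, and the chain need not be reversible.

For positive claims, distinct regimes and a stationary irreducible chain we estimate the number of states, the generator and the claim measures. The estimator is consistent at every sampling interval. It has rate $n^{-1/2}$ in the supremum norm at all but countably many intervals, and at all intervals if the claims are bounded or there are two states. Under a nonresonance condition, a matrix plug-in estimator is asymptotically normal in a weighted supremum norm.

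*AMS subject classifications.* Primary 62G05, 62M05; secondary 60G51, 62G20, 62P05.

*Key words and phrases.* Risk theory, Markov modulation, embedding problem, identifiability, plug-in principle.

## 1. Introduction

Insurance portfolios and queues rarely operate under constant conditions. In the Markov modulated risk model [Asmussen (1989)] the claims are controlled by an environment $J=(J_t)_{t\ge0}$, a Markov chain with states $1,\dots,m$ and generator $A=(a_{ij})$. While $J_t=j$, claims arrive at rate $\lambda_j$ and have distribution $P_j$ on $(0,\infty)$. With integer claims the model describes bulk arrivals at a queue, and with claims of size one it is the Markov modulated Poisson process.

Let $S_t$ be the total claim amount up to time $t$. Suppose that neither the environment nor the individual claims are recorded, but only the totals

$$Y_k=S_{kh}-S_{(k-1)h},\qquad k=1,\dots,n, \tag{1}$$

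for a fixed $h>0$. Can $m$, $A$ and the measures $\nu_j=\lambda_jP_j$ be recovered?

For $m=1$ this is the decompounding problem of Buchmann and Grübel (2003). They solved it at rate $n^{-1/2}$ by inverting the convolution exponential, and in their Section 6.1 they singled out Markov modulated intensities as a generalization of interest. The case of independent totals has since been studied in depth. Nickl and Reiß (2012) and Coca (2018) proved functional central limit theorems. Van Es, Gugushvili and Spreij (2007) and Duval and Kappus (2018) estimated densities. Belomestny, Morozova and Panov (2024) treated known non-Poisson counts, and Comte, Duval, Genon-Catalot and Kappus (2015) allowed a random rate that is constant in time.

With a changing environment there is good reason to expect a negative answer. Different generators can have the same exponential $e^{hA}$ [Speakman (1967)], so even exact knowledge of $J_0,J_h,J_{2h},\dots$ need not determine $A$. This is known as aliasing; see Phillips (1973) and Bladt and Sørensen (2005). The usual remedies are a small $h$ or reversibility [Hansen and Scheinkman (1995)]. In (1) the chain is seen only through a signal that is aggregated over time and whose distribution in each state is unknown.

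The results for modulated processes that we know of do not meet this difficulty. Rydén (1996) and Guillou, Loisel and Stupfler (2013) observe the individual events, and work such as Cheng (2026) lets $h$ tend to zero. The nonparametric identification theorems for hidden Markov models of Gassiat, Cleynen and Robin (2016) and Alexandrovich, Holzmann and Leister (2016) require a transition matrix of full rank. The hidden state behind $Y_k$, however, is the pair $(J_{(k-1)h},J_{kh})$, whose $m^2\times m^2$ transition matrix has rank $m$. Moreover, those theorems identify a transition matrix rather than a generator.

Our main result is that there is no aliasing in (1), whatever the value of $h$. It holds for every finite chain and for arbitrary Lévy processes in place of the compound Poisson regimes. If the regimes are distinct, the totals thus determine a generator that the sampled chain itself may fail to determine.

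The transforms of the data are built from matrices $\exp(h(A+X))$, where the diagonal matrix $X$ contains the exponents of the regimes. If the entries of $X$ could be moved far apart, the spectrum would become easy to describe. For general claim distributions this is impossible, since the exponents are bounded and may have no analytic continuation. We show instead that an ambiguity places the matrices $X$ in countably many sets defined by polynomial equations. On each of these sets a linear function that measures the ambiguity is bounded, and so it takes only finitely many values. Connectedness then removes the ambiguity.

For the stationary risk model with an irreducible chain and distinct $\nu_j$ we go on to estimation. Consistency holds for every $h$. The rate $n^{-1/2}$ in the supremum norm holds outside a countable set of values of $h$ that depends on $A$ only, with no condition on the tails or the smoothness of the claims. Asymptotic normality is obtained in a weighted norm, under a nonresonance condition.

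Section 2 states the results, and Section 3 discusses computation and an example. The three theorems are proved in Sections 4–6. Section 7 shows that the identification theorem fails for infinite environments and for processes that jump when the state changes, and lists what remains open.

## 2. Main results

We begin with identification. Let $J$ have initial distribution $\alpha$, written as a row vector. Let $Z^{(1)},\dots,Z^{(m)}$ be Lévy processes in $\mathbb R^d$, independent of each other and of $J$, with $E\exp(i\langle u,Z^{(j)}_t\rangle)=\exp(t\psi_j(u))$. We call

$$S_t=\sum_{j=1}^m\int_{(0,t]}1\{J_{s-}=j\}\,dZ^{(j)}_s$$

a *Markov modulated Lévy process with $m$ states*. A change of state does not itself cause a jump of $S$. The representation is *reduced* if the functions $\psi_j$ are pairwise distinct and every state is visited with positive probability.

**THEOREM 1.** *Let $S$ and $S'$ be Markov modulated Lévy processes in $\mathbb R^d$ with $m$ and $m'$ states, and let $h>0$. Suppose that $(Y_1,\dots,Y_{m+m'-1})$ has the same distribution for both. Then $S$ and $S'$ have the same law, and so do the regime processes $(\psi_{J_t})_{t\ge0}$ and $(\psi'_{J'_t})_{t\ge0}$. If both representations are reduced, then $m=m'$ and, after relabeling the states,*

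$$\alpha=\alpha',\qquad A=A',\qquad \psi_j=\psi_j'\quad\text{for all }j.$$

Neither stationarity nor irreducibility is required. Binned counts of Markov modulated Poisson processes and increments of regime switching Brownian motions are special cases.

For estimation we return to the risk model. Let $\Theta$ be the set of all $\vartheta=(\alpha,A,\nu_1,\dots,\nu_m)$, where $m\in\mathbb N$, $\alpha A=0$ and the $\nu_j$ are finite measures on $(0,\infty)$. The data come from some $\vartheta\in\Theta$ that satisfies the following condition.

**(A)** The generator $A$ is irreducible and $\nu_1,\dots,\nu_m$ are pairwise distinct.

Write $\bar\nu_j(y)=\nu_j((y,\infty))$, and let $|\cdot|$ denote the largest absolute entry of a vector or matrix. Put

$$\rho(\vartheta',\vartheta)=|A'-A|+\max_j\,\sup_{y\ge0}|\bar\nu_j'(y)-\bar\nu_j(y)|.$$

The states of $\vartheta'$ are always labeled so as to minimize this expression, and $\rho=\infty$ if the numbers of states differ. Since $\bar\nu_j(0)=\lambda_j$, this distance controls the rates and, where $\lambda_j>0$, the Kolmogorov distances between the claim size distributions.

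Let $G^{(r)}_\vartheta$ be the distribution function of $(Y_1,\dots,Y_r)$. Let $G_n^{(r)}$ be the empirical distribution function of the $n-r+1$ observed blocks of length $r$. Define

$$d_n(\vartheta)=\sum_{1\le r\le n/2}\frac1{r!}\,\|G_n^{(r)}-G_\vartheta^{(r)}\|_\infty,\qquad c(\vartheta)=m+\max_j|a_{jj}|+\max_j\lambda_j .$$

Our first estimator $\vartheta_n$ is any element of $\Theta$ at which the criterion $d_n+n^{-1/4}c$ is within $n^{-1/2}$ of its infimum. It needs no prior bound on any parameter. Convergence in probability and in distribution are understood as in van der Vaart and Wellner (1996), with outer probabilities where necessary. For matrices, $\|\cdot\|$ is the spectral norm.

**THEOREM 2.** *Assume* (A).

(a) *For every $h>0$, $\rho(\vartheta_n,\vartheta)\to0$ in probability. In particular, $\vartheta_n$ has $m$ states with probability tending to one.*

(b) *There is a countable set $\mathcal H(A)$, depending on $A$ only, such that*

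$$\rho(\vartheta_n,\vartheta)=O_P(n^{-1/2})\qquad\text{for all }h\notin\mathcal H(A).$$

*This set is empty if $m\le2$, and it contains no $h$ with $h\|A\|\le1/(6m^2)$.*

(c) *If the $\nu_j$ have bounded support, the same rate holds for every $h>0$.*

To obtain a limit distribution we use $\vartheta_n$ as the starting point of a plug-in construction. Let $\mu_j=\nu_j-\lambda_j\delta_0$, so that $\mu_j([0,y])=-\bar\nu_j(y)$, and denote Laplace transforms by a tilde. The matrix of measures

$$\Gamma_{ij}(dy)=P(Y_1\in dy,\ J_h=j\mid J_0=i)$$

has the transform [Asmussen (2003), Section XI.2]

$$T(\theta):=\tilde\Gamma(\theta)=e^{hD(\theta)},\qquad D(\theta)=A+\operatorname{diag}(\tilde\mu_1(\theta),\dots,\tilde\mu_m(\theta)),\quad\theta\ge0. \tag{2}$$

Once $A$ is known, (2) can be inverted without choosing a matrix logarithm. For a matrix $T$ with positive entries, let $\gamma(T)$ be its Perron root and $v(T)$ the right Perron vector with sum one. Put

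$$\Lambda_j(B,T)=\frac1h\log\gamma(T)-\frac{(Bv(T))_j}{v_j(T)}.$$

If $A$ is irreducible then $D(\theta)$ has a positive eigenvector, which is also the Perron vector of $T(\theta)$. The $j$th coordinate of the eigenvalue equation reads

$$\tilde\mu_j(\theta)=\Lambda_j(A,T(\theta)). \tag{3}$$

It remains to reach $A$ and $\Gamma$ from the data. Let $\mathbf 1$ be the column vector of ones. For a word $w=(w_1,\dots,w_r)$ with letters in a finite set $\mathcal T\subset[0,\infty)$, put $T_w=T(w_1)\cdots T(w_r)$, with $T_w=I$ for the empty word. Then

$$\Phi_w:=\alpha T_w\mathbf 1=E\,e^{-\sum_k w_kY_k}.$$

Let $U$ have the rows $\alpha T_w$ and let $V$ have the columns $T_w\mathbf 1$, where $w$ runs through the words of length less than $m$. The entries of $H:=U\Gamma V$ are again expectations of observable quantities:

$$H_{w,w'}([0,y])=E\Big[e^{-\sum_k w_kY_k}\,1\{Y_{r+1}\le y\}\,e^{-\sum_k w'_kY_{r+1+k}}\Big], \tag{4}$$

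where $r$ is the length of $w$. Such factorizations are familiar from spectral methods for hidden Markov models [Hsu, Kakade and Zhang (2012)].

Now take $\mathcal T=\{\theta_1,\theta_2\}$. Let $\xi$ be the vector of the off-diagonal entries of $A$ and the $2m$ numbers $\tilde\mu_j(\theta_1),\tilde\mu_j(\theta_2)$. Let $\Phi$ be the vector of the $\Phi_w$ for words of length at most $2m-1$. Then $\alpha$, $\Phi$, $U$ and $V$ are smooth functions of $\xi$ on an open neighborhood of the true value, where negative off-diagonal entries are admitted.

We take the number of states from $\vartheta_n$. Let $\xi_n$ be the value of $\xi$ at $\vartheta_n$, and let $\Phi_n$ and $H_n$ be the empirical versions of $\Phi$ and $H$, computed from the blocks of length $2m-1$. With $\nabla\Phi$ the Jacobian and ${}^+$ the Moore–Penrose inverse, define

$$\xi_n^*=\xi_n+\nabla\Phi(\xi_n)^+\big(\Phi_n-\Phi(\xi_n)\big),\qquad \Gamma_n^*=U(\xi_n^*)^+H_nV(\xi_n^*)^+ . \tag{5}$$

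Let $A_n^*$ be the matrix with zero row sums determined by $\xi_n^*$. Finally, expand $\Lambda_j(A_n^*,\cdot)$ in a power series about $\Gamma_n^*(\{0\})$, insert the restriction of $\Gamma_n^*$ to $(0,\infty)$ for the increment, and read products as convolutions. This gives a signed measure $\mu_{n,j}^*$, and we put $\bar\nu_{n,j}^*(y)=-\mu_{n,j}^*([0,y])$. If any step is undefined we keep $\vartheta_n$. For $m=1$ this is the logarithmic series of Buchmann and Grübel (2003), with the rate estimated from the proportion of zeros.

Call a matrix *resonant* if two of its eigenvalues differ by a nonzero integer multiple of $2\pi i$. We use the following condition.

**(R)** The matrix $hD(\theta)$ is nonresonant for at least one $\theta\ge0$.

Let $\mathbb D(\tau)$ be the space of càdlàg functions $f$ on $[0,\infty)$ with finite norm $\sup_y e^{-\tau y}|f(y)|$.

**THEOREM 3.** *Assume* (A) *and* (R)*. For Lebesgue almost every $(\theta_1,\theta_2)\in(0,\infty)^2$ and all sufficiently large $\tau$,*

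$$\sqrt n\,\big(A_n^*-A,\ \bar\nu_{n,1}^*-\bar\nu_1,\ \dots,\ \bar\nu_{n,m}^*-\bar\nu_m\big)$$

*converges in distribution in $\mathbb R^{m\times m}\times\mathbb D(\tau)^m$ to a centered Gaussian limit.*

*Under* (A)*, condition* (R) *holds for all $h\notin\mathcal H(A)$. It holds for every $h>0$ if $A$ has real spectrum, if the claim size distribution is the same in all states, or if the $\nu_j$ have bounded support.*

## 3. Algorithmic aspects and an example

The search for $\vartheta_n$ may be restricted to measures concentrated on the positive observations, which makes it finite-dimensional for each $m$. Indeed, the proofs use only that the criterion at $\vartheta_n$ exceeds its value at $\vartheta$ by at most $O_P(n^{-1/2})$, and the restricted class contains such a point.

To see this, consider for each $j$ with $\lambda_j>0$ the intervals in which $J$ stays at $j$ and exactly one claim occurs. Their number grows linearly in $n$, and their totals form a sample from $P_j$. Replacing $P_j$ by the empirical distribution of this sample leaves $c$ unchanged and moves $\vartheta$ by $\rho=O_P(n^{-1/2})$. Given the path of $J$, the $Y_k$ are independent and compound Poisson, and each of their distribution functions changes by at most $h\rho$. Hence $G_\vartheta^{(r)}$ changes by at most $rh\rho$, as required. The minimization is not convex, and we make no claim about its cost.

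The plug-in step is explicit. Since $\Gamma_n^*$ has finite support, only finitely many terms of the series contribute on any bounded interval. For integer claims one computes the Taylor coefficients of $z\mapsto\Lambda_j(A_n^*,\sum_k\Gamma_n^*(\{k\})z^k)$. As in the inverse Panjer recursion, the $k$th coefficient involves only the masses at $0,\dots,k$.

For an example, take $h=1$ and three states arranged on a circle, with clockwise rate $a$ and counterclockwise rate $b$. The nonzero eigenvalues of $A$ are

$$w=-\tfrac32(a+b)+\tfrac{\sqrt3}{2}\,i\,(a-b)$$

and its conjugate. With $q=4\pi/\sqrt3$, the three choices $(a,b)=(q,0)$, $(0,q)$ and $(q/2,q/2)$ give the same matrix $e^A$. This is essentially Speakman's example: the sampled chain does not reveal whether it turns clockwise, turns counterclockwise or is reversible.

Now let the stationary chain modulate a Poisson process, with three distinct intensities that have variance $s^2$ under $\alpha$. Then

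$$\operatorname{cov}(Y_1,Y_2)=s^2\operatorname{Re}\frac{(e^w-1)^2}{w^2}.$$

This is smaller by the factor $3/8$ for the two rotations than for the reversible chain. Thus aggregation makes $w$ visible and not only $e^w$. The calculation does not settle identification, since $s^2$ is unknown and covariances cannot detect the direction. Theorem 1 shows that the law of five consecutive counts determines all parameters within the class of three-state models, including the direction.

## 4. Proof of Theorem 1

We need a perturbation bound that is uniform in the diagonal part of a matrix.

**LEMMA 4.** *Let $B$ be a complex $p\times p$ matrix, let $X=\operatorname{diag}(x_1,\dots,x_p)$, and let $r>0$ satisfy $r\ge2\|B\|$. Let $\Omega_1,\Omega_2,\dots$ be the connected components of the union of the open discs of radius $r$ about the $x_j$. Let $R_l$ and $I_l$ be the spectral projectors of $B+X$ and of $X$ for the eigenvalues in $\Omega_l$. Then every eigenvalue of $B+X$ is within $\|B\|$ of some $x_j$, so that $\sum_lR_l=I$. Further,*

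$$\|R_l-I_l\|\le\frac{2p\|B\|}{r},\qquad \|(B+X-zI)R_l\|\le4p^2r\quad\text{for }z\in\Omega_l .$$

PROOF. If $w$ has distance $t>\|B\|$ from $\{x_1,\dots,x_p\}$, the Neumann series shows that $wI-B-X$ has an inverse of norm at most $1/(t-\|B\|)$. This gives the first statement.

The boundary of $\Omega_l$ consists of circular arcs of total length at most $2\pi pr$, on which $t=r$ and $|w-z|\le2pr$. On these arcs the resolvent of $B+X$ has norm at most $2/r$, and it differs from the resolvent of $X$ by at most $2\|B\|/r^2$. Insert these bounds into

$$R_l=\frac1{2\pi i}\oint_{\partial\Omega_l}(wI-B-X)^{-1}dw,$$

into the same formula for $I_l$, and into the formula with the additional factor $w-z$, which represents $(B+X-zI)R_l$. $\square$

A subset of $\mathbb C^q$ is *constructible* if it is a finite Boolean combination of zero sets of polynomials. Chevalley's theorem states that the image of a constructible set under a polynomial map is constructible [Harris (1992), Theorem 3.16]. A constructible subset of $\mathbb C$ is finite or has a finite complement. The next result is the core of the paper.

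**PROPOSITION 5.** *Let $B$ be a complex $p\times p$ matrix and let $\mathcal X$ be a connected set of complex diagonal matrices with $0\in\mathcal X$. Then*

$$\mathcal X\subset\mathcal L:=\operatorname{span}\{e^{k(B+X)}:\ k\in\mathbb N_0,\ X\in\mathcal X\}.$$

PROOF. Let $\ell$ be a complex linear functional on the $p\times p$ matrices that vanishes on $\mathcal L$. We must show that it vanishes on $\mathcal X$.

For $K\in\mathbb N$ put $f_K(z)=\prod_{|k|\le K}(z-2\pi ik)^p$. Let $\mathcal Z_K$ be the set of all complex diagonal matrices $X$ for which there are numbers $w_1,\dots,w_p$ and matrices $\Pi_1,\dots,\Pi_p$ with

$$\sum_g\Pi_g=I,\qquad f_K(B+X-w_gI)\,\Pi_g=0,\qquad\ell(\Pi_g)=0\quad(1\le g\le p). \tag{6}$$

These equations are polynomial in $(X,w,\Pi)$. By Chevalley's theorem, $\ell(\mathcal Z_K)$ is a constructible subset of $\mathbb C$.

Every $X\in\mathcal X$ belongs to some $\mathcal Z_K$. Indeed, let the $\Pi_g$ be the spectral projectors of $e^{B+X}$, supplemented by zero matrices. They are polynomials in $e^{B+X}$, so $\ell$ annihilates them. The range of each is a sum of generalized eigenspaces of $B+X$ whose eigenvalues are congruent modulo $2\pi i$. Thus (6) holds for suitable $w_g$ and large $K$.

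Next we show that $\ell$ is bounded on $\mathcal Z_K$. Let $X\in\mathcal Z_K$ and apply Lemma 4 with $r=2\|B\|+5\pi K$. By (6), the range of a nonzero $\Pi_g$ lies in a sum of generalized eigenspaces of $B+X$ whose eigenvalues have mutual distances at most $4\pi K$. One of these eigenvalues is within $\|B\|$ of some $x_j$, so all of them lie in the open disc of radius $r$ about this $x_j$. They therefore belong to a single component $\Omega_l$.

It follows that each product $R_l\Pi_g$ equals $\Pi_g$ or $0$. Hence $R_l=\sum_gR_l\Pi_g$ is a sum of some of the $\Pi_g$, and $\ell(R_l)=0$. Choosing $z_l\in\Omega_l$, we obtain

$$|\ell(B+X)|=\Big|\sum_l\ell\big((B+X-z_lI)R_l\big)\Big|\le4p^3r\,\|\ell\|.$$

The bound does not depend on $X$.

A bounded constructible subset of $\mathbb C$ is finite. Hence $\ell(\mathcal X)\subset\bigcup_K\ell(\mathcal Z_K)$ is countable. It is also connected and contains $0$, so it equals $\{0\}$. $\square$

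We now prove the theorem. Let $\Psi(u)=\operatorname{diag}(\psi_1(u),\dots,\psi_m(u))$. For $0=t_0<t_1<\dots<t_r$, the Fourier version of (2) and the Markov property give

$$E\exp\Big(i\sum_{k=1}^r\langle u_k,S_{t_k}-S_{t_{k-1}}\rangle\Big)=\alpha\,e^{(t_1-t_0)(A+\Psi(u_1))}\cdots e^{(t_r-t_{r-1})(A+\Psi(u_r))}\,\mathbf 1. \tag{7}$$

Combine the two models by putting $p=m+m'$ and

$$\mathbf A=A\oplus A',\qquad\mathbf\Psi(u)=\Psi(u)\oplus\Psi'(u),\qquad\beta=(\alpha,-\alpha').$$

Let $\mathcal A$ be the complex algebra generated by $I$ and the matrices $\mathbf T(u)=e^{h(\mathbf A+\mathbf\Psi(u))}$, $u\in\mathbb R^d$, and let $\mathcal V=\mathcal A\mathbf 1$.

We first use a dimension argument that goes back to Blackwell and Koopmans (1957) and Gilbert (1959). Let $\mathcal V_r$ be the span of the vectors $\mathbf T(u_1)\cdots\mathbf T(u_k)\mathbf 1$ with $0\le k\le r$. These spaces increase, $\dim\mathcal V_0=1$, and once two consecutive ones agree the sequence is constant. Hence $\mathcal V=\mathcal V_{p-1}$. By (7), the hypothesis of the theorem therefore says that $\beta\mathcal V=0$.

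Proposition 5, with $B=h\mathbf A$ and $\mathcal X=\{h\mathbf\Psi(u):u\in\mathbb R^d\}$, shows that $\mathbf\Psi(u)\in\mathcal A$ for all $u$. Write $[B,C]=BC-CB$. Since $\mathbf T(u)$ commutes with $\mathbf A+\mathbf\Psi(u)$,

$$[\mathbf A,\mathbf T(u)]=-[\mathbf\Psi(u),\mathbf T(u)]\in\mathcal A .$$

The product rule for commutators gives $[\mathbf A,C]\in\mathcal A$ for all $C\in\mathcal A$. As $\mathbf A\mathbf 1=0$, we get $\mathbf AC\mathbf 1=[\mathbf A,C]\mathbf 1\in\mathcal V$.

Thus $\mathcal V$ is invariant under $\mathbf A$ and every $\mathbf\Psi(u)$, and hence under $e^{t(\mathbf A+\mathbf\Psi(u))}$ for all $t\ge0$. Together with $\beta\mathcal V=0$, this shows that (7) has the same value in both models for arbitrary times. So $S$ and $S'$ have the same law.

For each exponent $\chi$ that occurs in either model, let $I_\chi$ be the diagonal $0$–$1$ matrix that marks the states with this exponent. It is a product of factors

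$$\frac{\mathbf\Psi(u)-\chi'(u)I}{\chi(u)-\chi'(u)},$$

one for each other exponent $\chi'$, with $u$ chosen so that $\chi(u)\ne\chi'(u)$. Hence $I_\chi\in\mathcal A$, and

$$\beta\,I_{\chi_0}e^{s_1\mathbf A}I_{\chi_1}\cdots e^{s_r\mathbf A}I_{\chi_r}\mathbf 1=0\qquad\text{for all }s_1,\dots,s_r\ge0 .$$

This is the equality of the finite-dimensional distributions of the regime processes. In a reduced representation the regime process is the chain itself with its states renamed, and its law determines the states, $\alpha$ and $A$. $\square$

## 5. Proof of Theorem 2

Assume (A) from now on. Constants $C$ may depend on $\vartheta$ and $h$ and may change from line to line.

For $\tau\ge0$ and a locally finite complex measure $\sigma$ on $[0,\infty)$, put

$$\|\sigma\|_{1,\tau}=\int e^{-\tau y}\,|\sigma|(dy),\qquad\|\sigma\|_{\infty,\tau}=\sup_{y\ge0}e^{-\tau y}\big|\sigma([0,y])\big|.$$

We omit $\tau$ when it is zero, and for arrays of measures we take the maximum over the entries. Thus $\rho(\vartheta',\vartheta)=|A'-A|+\|\mu'-\mu\|_\infty$. The measures with $\|\sigma\|_{1,\tau}<\infty$ form a Banach algebra $\mathcal M_\tau$ under convolution. As in Lemma 6(b) of Buchmann and Grübel (2003),

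$$\|\sigma\star\sigma'\|_{\infty,\tau}\le\|\sigma\|_{\infty,\tau}\,\|\sigma'\|_{1,\tau}. \tag{8}$$

For finite $\sigma$, integration by parts gives $|\tilde\sigma(\theta)|\le\|\sigma\|_\infty$ for all $\theta\ge0$.

Let $\Delta\subset\mathbb C^q$ be a closed polydisc with center $z^0$ and radius $s$. Let $\mathcal W(\Delta)$ be the Banach algebra of power series about $z^0$ that converge absolutely on $\Delta$. It contains all functions that are holomorphic near $\Delta$. We say that $\sigma\in\mathcal M_\tau^q$ *lies in $\Delta$* if $\|\sigma-z^0\delta_0\|_{1,\tau}\le s$. Substitution of such a $\sigma$ is a contractive homomorphism $f\mapsto f(\sigma)$ from $\mathcal W(\Delta)$ to $\mathcal M_\tau$. The Laplace transform of $f(\sigma)$ at $\theta\ge\tau$ is $f(\tilde\sigma(\theta))$.

If $f$ is holomorphic near $\Delta$, the coefficients in Taylor's formula with integral remainder are holomorphic near $\Delta\times\Delta$. For $\sigma,\sigma'$ in $\Delta$ and $\zeta=\sigma'-\sigma$, (8) therefore yields

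$$\|f(\sigma')-f(\sigma)\|_{\infty,\tau}\le C_f\,\|\zeta\|_{\infty,\tau}, \tag{9}$$

$$\Big\|f(\sigma')-f(\sigma)-\sum_i\partial_if(\sigma)\star\zeta_i\Big\|_{\infty,\tau}\le C_f\max_{i,k}\|\zeta_i\star\zeta_k\|_{\infty,\tau}. \tag{10}$$

For example, (2) says that $\Gamma=F(A\delta_0,\mu)$ for the entire function

$$F(B,x)=\exp\big(h(B+\operatorname{diag}x)\big).$$

The matrix $\Gamma(\{0\})=F(A,(-\lambda_1,\dots,-\lambda_m))$ has positive entries, so its Perron root is simple. Hence $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ extends holomorphically to a neighborhood of a polydisc $\Delta_0$ with center $(A,\Gamma(\{0\}))$ and some radius $s_0>0$.

**LEMMA 6.** *There are $\tau,\varepsilon,C>0$ with the following property. If $\vartheta'\in\Theta$ has $m$ states and $|A'-A|+\|\Gamma'-\Gamma\|_\infty\le\varepsilon$, then $\mu'=\Lambda(A'\delta_0,\Gamma')$ in $\mathcal M_\tau^m$ and*

$$\|\mu'-\mu\|_{\infty,\tau}\le C\big(|A'-A|+\|\Gamma'-\Gamma\|_\infty\big).$$

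PROOF. Choose $\tau$ with $\|\Gamma-\Gamma(\{0\})\delta_0\|_{1,\tau}\le s_0/2$. The entries of $\Gamma'$ are nonnegative, so

$$\|\Gamma'-\Gamma(\{0\})\delta_0\|_{1,\tau}\le|\Gamma'(\{0\})-\Gamma(\{0\})|+|\tilde\Gamma'(\tau)-\Gamma'(\{0\})|\le s_0/2+3\varepsilon .$$

For small $\varepsilon$, therefore, $(A'\delta_0,\Gamma')$ lies in $\Delta_0$ and $A'$ is irreducible. By (3), $\mu'$ and $\Lambda(A'\delta_0,\Gamma')$ have the same Laplace transform on $[\tau,\infty)$. The inequality follows from (9). $\square$

The next result is the deterministic part of consistency.

**PROPOSITION 7.** *Let $\vartheta^k\in\Theta$ satisfy $\limsup_k c(\vartheta^k)\le c(\vartheta)$ and $\|G^{(r)}_{\vartheta^k}-G^{(r)}_\vartheta\|_\infty\to0$ for every $r$. Then $\rho(\vartheta^k,\vartheta)\to0$.*

PROOF. It suffices to prove this along a further subsequence of any given subsequence. We may thus assume that all $\vartheta^k$ have $m'$ states, that $\alpha^k\to\alpha'$ and $A^k\to A'$, and that each $\nu_j^k$ converges weakly on $[0,\infty]$. Let $\nu_j'$ be the restriction of the limit to $(0,\infty)$ and let $\kappa_j$ be its mass at $\infty$. Then

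$$\tilde\mu_j^k(\theta)\to\tilde\mu_j'(\theta)-\kappa_j\qquad\text{for }\theta>0 .$$

Since $\alpha'A'=0$, the limit chain never leaves the support of $\alpha'$. Pass to the limit in the Laplace transform of $Y_1$ and then let $\theta\downarrow0$. This gives $\alpha'\exp(h(A'-\operatorname{diag}\kappa))\mathbf 1=1$, so $\kappa$ vanishes on that support. Passing to the limit in the joint Laplace transforms now shows that $(Y_1,Y_2,\dots)$ has the same law under $\vartheta'=(\alpha',A',\nu')$ as under $\vartheta$.

By Theorem 1, $(\nu'_{J'_t})$ and $(\nu_{J_t})$ have the same law. Each $\nu_j$ therefore occurs among the $\nu'_i$ with $\alpha_i'>0$. In particular, $m'\ge m$ and $\max_i\lambda_i'\ge\max_j\lambda_j$. The probability of regime $\nu_j$ at both times $0$ and $t$ satisfies

$$\alpha_j(e^{tA})_{jj}\ge\alpha_j\exp\big(-t\max_i|a'_{ii}|\big).$$

Letting $t\downarrow0$ gives $\max_i|a'_{ii}|\ge\max_j|a_{jj}|$.

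On the other hand, $c(\vartheta')\le\liminf_k c(\vartheta^k)\le c(\vartheta)$. Hence $m'=m$, all $\alpha_i'$ are positive and $\vartheta'$ is reduced. By Theorem 1, $\vartheta'=\vartheta$ after relabeling. In particular, $T^k(\theta)\to T(\theta)$ for all $\theta\ge0$, where $T^k$ is the transform belonging to $\vartheta^k$.

It remains to prove uniform convergence. By Proposition 5, the algebra generated by $I$ and the $T(\theta)$ contains every $\operatorname{diag}\tilde\mu(\theta)$. As the $\nu_j$ are distinct, it contains all diagonal matrices. As $T(0)$ has positive entries, it then contains all matrices. The dimension argument of Section 4, applied to $\alpha$ and to $\mathbf 1$, provides a finite set $\mathcal T$ for which $U$ and $V$ have rank $m$.

Now $e^{-\theta y}$ is the probability that an exponential variable with rate $\theta$ is at least $y$. Hence $\Phi_w$ and the quantities in (4) are fixed averages of values of $G^{(2m-1)}_\vartheta$, infinite arguments included. For any model $\vartheta'$ with $m$ states it follows that

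$$|\Phi'-\Phi|\le\delta,\qquad\|H'-H\|_\infty\le\delta,\qquad\text{where }\delta:=\|G^{(2m-1)}_{\vartheta'}-G^{(2m-1)}_\vartheta\|_\infty . \tag{11}$$

Consequently $\Gamma^k=(U^k)^+H^k(V^k)^+$ for large $k$, and this converges to $\Gamma$ in $\|\cdot\|_\infty$. By Lemma 6, $\bar\nu_j^k\to\bar\nu_j$ uniformly on bounded intervals. These functions are nonnegative and decreasing and $\bar\nu_j(\infty)=0$, so the convergence is uniform on $[0,\infty)$. $\square$

For rates we need the derivative of the matrix exponential at $D$. It is the map

$$Y\mapsto e^D\varphi(\operatorname{ad}_D)Y,\qquad\text{with }\operatorname{ad}_DY=[D,Y],\quad\varphi(z)=\frac{1-e^{-z}}z;$$

see Higham (2008), Section 10.2. The eigenvalues of $\operatorname{ad}_D$ are the differences of the eigenvalues of $D$. The zeros of $\varphi$ are simple and lie at $2\pi ik$, $k\ne0$. The kernel of the derivative therefore consists of the finite sums

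$$Y=\sum_{k\ne0}Y^{(k)}\qquad\text{with }[D,Y^{(k)}]=2\pi ik\,Y^{(k)} . \tag{12}$$

It is trivial if and only if $D$ is nonresonant.

We define $\mathcal H(A)$ as the set of $h>0$ for which $hA$ is resonant or the derivative of $F(A,\cdot)$ fails to be injective at some point of $\mathbb C^m$.

**LEMMA 8.** (a) *The set $\mathcal H(A)$ is countable, is empty for $m\le2$, and contains no $h$ with $h\|A\|\le1/(6m^2)$.*

(b) *Condition* (R) *holds in the cases listed in Theorem 3.*

(c) *Under* (R)*, for almost every $(\theta_1,\theta_2)$ the matrices $hD(\theta_1)$ and $hD(\theta_2)$ are nonresonant and the diagonal matrix $D(\theta_1)-D(\theta_2)$ has distinct diagonal entries.*

PROOF. (a) The matrix $hA$ is resonant for only countably many $h$, and never if $m\le2$ or $h\|A\|<\pi$.

For the second defining property, put $q_K(z)=\prod_{0<|k|\le K}(z-2\pi ik)$. Let $\mathcal H_K$ be the set of complex $h$ for which there are diagonal matrices $X$ and $Y\ne0$ with $q_K(\operatorname{ad}_{hA+X})Y=0$. By (12), injectivity fails only for $h\in\bigcup_K\mathcal H_K$. Each $\mathcal H_K$ is constructible by Chevalley's theorem. We show that it contains no $h$ with $\|hA\|\le1/(6m^2)$, which also proves that it is finite.

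For such an $h$, let $D=hA+X$ and let a diagonal $Y$ have the form (12). Apply Lemma 4 with $B=hA$ and $r=1/m$. The components have diameter at most $2$, and $\|R_l-I_l\|\le1/3$. The matrix $Y^{(k)}$ maps the generalized eigenspace of $D$ for $w$ into that for $w+2\pi ik$, so $R_lYR_l=0$. Since $Y$ is diagonal,

$$\|Y\|=\max_l\|I_lYI_l-R_lYR_l\|\le\big(\tfrac23+\tfrac19\big)\|Y\|,$$

and $Y=0$.

For $m\le2$ and arbitrary $h>0$, note that (12) implies $\operatorname{tr}Y=\operatorname{tr}DY=0$. For a diagonal $Y\ne0$ this forces $m=2$ and $D_{11}=D_{22}$. The eigenvalues of $D$ then differ by the real number $2h\sqrt{a_{12}a_{21}}$. So $D$ is nonresonant, contradicting $Y\ne0$.

(b) If $h\notin\mathcal H(A)$ or $A$ has real spectrum, take $\theta=0$. For the other cases consider the entire function

$$g(x)=\det\varphi\big(\operatorname{ad}_{h(A+\operatorname{diag}x)}\big),$$

which vanishes exactly at resonance. If the entries of $x$ are real and sufficiently far apart, the Gershgorin discs of $A+\operatorname{diag}x$ are disjoint. The eigenvalues are then real, and $g(x)\ne0$.

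With a common claim size distribution $P$, the $\lambda_j$ are distinct and $\tilde\mu_j(\theta)=(\tilde P(\theta)-1)\lambda_j$. The entire function $s\mapsto g(s\lambda_1,\dots,s\lambda_m)$ is nonzero for large real $s$. Hence it does not vanish identically on $(-1,0)$, which gives (R).

With bounded supports, $\theta\mapsto g(\tilde\mu(\theta))$ is entire, and it suffices to find one real $\theta$, of either sign, where it is nonzero. For $i<j$ let $b_{ij}>0$ be the right endpoint of the support of $\mu_i-\mu_j$. By Titchmarsh's theorem of supports [Hörmander (1990), Theorem 4.3.3], the convolution of these measures has right endpoint $b=\sum_{i<j}b_{ij}$. Therefore

$$\limsup_{t\to\infty}\frac1t\log\prod_{i<j}|\tilde\mu_i(-t)-\tilde\mu_j(-t)|=b,$$

since a smaller value would give a smaller endpoint by the Phragmén–Lindelöf and Paley–Wiener theorems. Each factor is $O(e^{b_{ij}t})$, so all factors tend to infinity along a common sequence. Along this sequence $g(\tilde\mu(-t))$ is eventually nonzero.

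(c) On $(0,\infty)$ the analytic function $g(\tilde\mu(\theta))$ is not identically zero, by (R) and continuity at $0$. The analytic functions $\tilde\mu_i-\tilde\mu_j$, $i\ne j$, are not constant, since they vanish at $0$ and $\nu_i\ne\nu_j$. The excluded pairs thus form a null set. $\square$

**LEMMA 9.** *Let $\mathcal T=\{\theta_1,\theta_2\}$ be as in Lemma 8(c). Then $U$ and $V$ have rank $m$, and $\nabla\Phi(\xi)$ is injective.*

PROOF. Write $D_a=D(\theta_a)=A+X_a$ and $T_a=T(\theta_a)$ for $a=1,2$. By nonresonance, the exponential function is injective near the spectrum of $hD_a$, so $D_a$ is a polynomial in $T_a$. The algebra generated by $I$, $T_1$ and $T_2$ thus contains $X_1-X_2$, and hence all diagonal matrices. Since $T_1$ has positive entries, it contains all matrices. The rank statement follows by the dimension argument.

Let a dot denote the derivative in a direction $\dot\xi$ with $\dot\Phi=0$. The entries of $UV$ and $UT_aV$ are coordinates of $\Phi$. Put $W=U^+\dot U$. From $\dot UV+U\dot V=0$ we obtain $\dot V=-WV$ and then $\dot U=UW$. Differentiating $UT_aV$ now gives $\dot T_a=[T_a,W]$.

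The right-hand side is the derivative of the exponential at $hD_a$ in the direction $h[D_a,W]$, as one sees by differentiating $e^{-tW}T_ae^{tW}$. By nonresonance,

$$\dot A+\dot X_a=[A+X_a,W],\qquad a=1,2 .$$

Subtraction shows that $[X_1-X_2,W]$ is diagonal. As $X_1-X_2$ has distinct diagonal entries, $W$ is diagonal. The constant vector $\mathbf 1$ is a column of $V$, so $W\mathbf 1=0$ and hence $W=0$. Finally, $\dot A+\dot X_a=0$ and $\dot A\mathbf 1=0$ imply $\dot X_a=0$ and $\dot A=0$. $\square$

The following lemma removes the weight. Closeness of distribution functions does not imply closeness in total variation, so the inverse function theorem in $\mathcal M_0$ does not apply. We use instead the derivation $\sigma(dy)\mapsto y\,\sigma(dy)$ that underlies Panjer's recursion.

**LEMMA 10.** *Let $f:\mathbb C^m\to\mathbb C^q$ be entire with everywhere injective derivative, and let $s>0$. There is a constant $C$ such that*

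$$\|\sigma'-\sigma\|_\infty\le C\,\|f(\sigma')-f(\sigma)\|_\infty$$

*whenever all components of $\sigma,\sigma'\in\mathcal M_0^m$ have total mass zero and total variation at most $s$.*

PROOF. Let $\Delta$ be the polydisc of radius $s$ about $0$ and let $\mathcal W=\mathcal W(\Delta\times\Delta)$. Write

$$f(z')-f(z)=M(z,z')(z'-z),\qquad M(z,z')=\int_0^1\nabla f\big(z+t(z'-z)\big)\,dt .$$

The $m\times m$ minors $M_k$ of $M$ and the functions $z_j'-z_j$ have no common zero. The characters of $\mathcal W$ are the evaluations at points of $\Delta\times\Delta$, so these functions lie in no common maximal ideal. Hence there are $a_j,b_k\in\mathcal W$ with

$$1=e+\sum_kb_kM_k,\qquad e:=\sum_ja_j\,(z_j'-z_j).$$

By Cramer's rule, each $M_k\cdot(z_j'-z_j)$ belongs to the ideal generated by the components of $f(z')-f(z)$. The same is then true of $(1-e)(z_j'-z_j)$ and of $e-e^2$.

Put $\varepsilon=\|f(\sigma')-f(\sigma)\|_\infty$, $\eta=e(\sigma,\sigma')$ and $\kappa=\eta-\eta\star\eta$. The measure $\eta$ has total mass zero, and substitution and (8) give

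$$\|\eta\|_1\le C,\qquad\|\kappa\|_\infty\le C\varepsilon,\qquad\|\sigma'-\sigma\|_\infty\le C\varepsilon+2s\|\eta\|_\infty .$$

It remains to show that $\|\eta\|_\infty\le C\|\kappa\|_\infty$.

Write $\partial\eta(dy)=y\,\eta(dy)$. Then $\partial\kappa=(\delta_0-2\eta)\star\partial\eta$. Since $(\delta_0-2\eta)^{\star2}=\delta_0-4\kappa$, it follows that

$$\partial\eta=(\delta_0-2\eta)\star\partial\kappa+4\,\kappa\star\partial\eta .$$

Integrate $y\mapsto1\{y>t\}/y$, for $t>0$, with respect to both sides. This gives

$$\eta((t,\infty))=\iint\frac{y\,1\{x+y>t\}}{x+y}\,\kappa(dy)\,(\delta_0-2\eta)(dx)+4\iint\frac{x\,1\{x+y>t\}}{x+y}\,\kappa(dy)\,\eta(dx).$$

For fixed $x\ge0$, both integrands are functions of $y$ with values in $[0,1]$ and variation at most $2$. By integration by parts, both inner integrals are bounded in modulus by $3\|\kappa\|_\infty$. Hence

$$|\eta([0,t])|=|\eta((t,\infty))|\le3(1+6\|\eta\|_1)\,\|\kappa\|_\infty .$$

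The case $t=0$ follows by right continuity. $\square$

**PROPOSITION 11.** *Assume* (R)*. There are $\varepsilon,C>0$ and $\tau\ge0$ such that every $\vartheta'\in\Theta$ with $\rho(\vartheta',\vartheta)\le\varepsilon$ satisfies*

$$|A'-A|+\|\mu'-\mu\|_{\infty,\tau}\le C\,\|G^{(2m-1)}_{\vartheta'}-G^{(2m-1)}_\vartheta\|_\infty .$$

*If $h\notin\mathcal H(A)$, or if the $\nu_j$ have bounded support, we may take $\tau=0$.*

PROOF. Choose $\mathcal T$ as in Lemma 9 and let $\delta$ be as in (11). For small $\varepsilon$ the point $\xi'$ is close to $\xi$, so Lemma 9 and (11) give

$$|\xi'-\xi|\le C\,|\Phi(\xi')-\Phi(\xi)|\le C\delta . \tag{13}$$

The matrices $U^+$ and $V^+$ are smooth near $\xi$, and $\Gamma'=U(\xi')^+H'V(\xi')^+$. With (11) this yields

$$|A'-A|+\|\Gamma'-\Gamma\|_\infty\le C\delta .$$

By (9) applied to $F$, the left-hand side is also at most $C\varepsilon$. Lemma 6 therefore applies and proves the first statement.

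If $h\notin\mathcal H(A)$, apply Lemma 10 to $f=F(A,\cdot)$ with $s=2\max_j\lambda_j+2\varepsilon$. Using (9) once more,

$$\|\mu'-\mu\|_\infty\le C\,\|F(A\delta_0,\mu')-\Gamma\|_\infty\le C\big(|A'-A|+\|\Gamma'-\Gamma\|_\infty\big)\le C\delta .$$

If all $\nu_j$ are concentrated on $(0,b]$, the monotonicity of $\bar\nu_j'$ gives $\|\mu'-\mu\|_\infty\le e^{\tau b}\|\mu'-\mu\|_{\infty,\tau}$. $\square$

The last ingredient is probabilistic.

**LEMMA 12.** *At the true parameter, $E\,d_n(\vartheta)\le Cn^{-1/2}$.*

PROOF. Given the sampled chain $(J_{kh})$, the $Y_k$ are independent, and the law of $Y_k$ depends only on $(J_{(k-1)h},J_{kh})$. Split the blocks of length $r\le n/2$ into $r$ families of nonoverlapping blocks. The lower orthants in $\mathbb R^r$ have Vapnik–Chervonenkis dimension $r$. Apply symmetrization and the entropy bound for such classes [van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6] conditionally within each family. This bounds the expected supremum distance between $G_n^{(r)}$ and its conditional mean by $Cr^{3/2}n^{-1/2}$.

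The conditional mean is a mixture of $m^{r+1}$ fixed distribution functions. The weights are the relative frequencies of the state sequences of length $r+1$. By stationarity and geometric ergodicity, each frequency is unbiased and has variance at most $Cr/n$. Hence

$$E\|G_n^{(r)}-G_\vartheta^{(r)}\|_\infty\le C\big(r^{3/2}+m^{r+1}r^{1/2}\big)n^{-1/2},$$

and this is summable against $1/r!$. $\square$

We can now complete the proof of Theorem 2. The definition of $\vartheta_n$ and Lemma 12 give

$$d_n(\vartheta_n)\le n^{-1/4}\big(c(\vartheta)-c(\vartheta_n)\big)+O_P(n^{-1/2}). \tag{14}$$

Thus $c(\vartheta_n)\le c(\vartheta)+o_P(1)$, and $\|G^{(r)}_{\vartheta_n}-G^{(r)}_\vartheta\|_\infty\to0$ in probability for every $r$. By Proposition 7, for each $\varepsilon>0$ there is an $r$ such that $c(\vartheta')\le c(\vartheta)+1/r$ and $\|G^{(r)}_{\vartheta'}-G^{(r)}_\vartheta\|_\infty\le1/r$ together imply $\rho(\vartheta',\vartheta)\le\varepsilon$. This proves (a).

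Now assume (R), and let $\delta_n=\|G^{(2m-1)}_{\vartheta_n}-G^{(2m-1)}_\vartheta\|_\infty$. By (a), Proposition 11 applies to $\vartheta_n$ with probability tending to one. Since $\lambda_j=-\mu_j(\{0\})$, it gives $|c(\vartheta_n)-c(\vartheta)|\le C\delta_n$. From (14) we obtain

$$\frac{\delta_n}{(2m-1)!}\le d_n(\vartheta_n)+d_n(\vartheta)\le Cn^{-1/4}\delta_n+O_P(n^{-1/2}),$$

and therefore

$$\delta_n=O_P(n^{-1/2}). \tag{15}$$

In the situations of (b) and (c), condition (R) holds by Lemma 8, and Proposition 11 holds with $\tau=0$. This proves the rates. The properties of $\mathcal H(A)$ are those of Lemma 8(a). $\square$

## 6. Proof of Theorem 3

The statements about (R) were proved in Lemma 8(b). Fix $(\theta_1,\theta_2)$ as in Lemma 8(c). By Theorem 2(a) we may work on the event that $\vartheta_n$ has $m$ states. The construction commutes with relabeling.

By (13) and (15), $\xi_n-\xi=O_P(n^{-1/2})$. A Taylor expansion in (5) and Lemma 9 give

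$$\sqrt n\,(\xi_n^*-\xi)=\nabla\Phi(\xi)^+\sqrt n\,\big(\Phi_n-\Phi(\xi)\big)+o_P(1). \tag{16}$$

The blocks of length $2m-1$ form a stationary sequence with geometrically decreasing $\beta$-mixing coefficients, because $(J_{kh},Y_k)$ is a uniformly ergodic Markov chain. The integrands defining $\Phi$ and $H$ form a uniformly bounded, pointwise measurable VC-subgraph class. For such sequences and classes the empirical process converges in distribution, in the supremum norm, to a tight centered Gaussian process [Arcones and Yu (1994), Theorem 2.1].

Put $\sigma=(A\delta_0,\Gamma)$, $\sigma_n=(A_n^*\delta_0,\Gamma_n^*)$ and $\zeta_n=\sigma_n-\sigma$. By (5), (16) and the smoothness of $U^+$ and $V^+$, the distribution functions of $\sqrt n\,\zeta_n$ converge jointly, in the supremum norm, to a tight centered Gaussian limit. Its components lie in the closed subspace of càdlàg functions with a limit at infinity.

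The entries of $H_n$ are nonnegative measures of mass at most one. Hence $\|\zeta_n\|_1=O_P(1)$, and

$$\|\Gamma_n^*-\Gamma(\{0\})\delta_0\|_{1,\tau}\le C\,\|H-H(\{0\})\delta_0\|_{1,\tau}+o_P(1)$$

with $C$ independent of $\tau$. For all sufficiently large $\tau$, therefore, $\sigma$ and $\sigma_n$ lie in $\Delta_0$ with probability tending to one. On this event $\mu_n^*=\Lambda(\sigma_n)$, because both sides have the transform $\Lambda(A_n^*,\tilde\Gamma_n^*(\theta))$ for large $\theta$. Also $\mu=\Lambda(\sigma)$ by Lemma 6.

It remains to control the remainder in (10). We adapt the approximation argument in Lemma 6(a) of Buchmann and Grübel (2003). Step functions are dense in the subspace just described. By tightness, for each $\varepsilon>0$ there is a finite set of finitely supported signed measures with the following property: with asymptotic probability at least $1-\varepsilon$, some $\kappa$ in this set satisfies $\|\sqrt n\,\zeta_{n,i}-\kappa\|_\infty\le\varepsilon$. In that case (8) gives

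$$\sqrt n\,\|\zeta_{n,i}\star\zeta_{n,k}\|_\infty\le\varepsilon\|\zeta_{n,k}\|_1+\|\kappa\|_1\|\zeta_{n,k}\|_\infty=\varepsilon\,O_P(1)+o_P(1).$$

As $\varepsilon$ is arbitrary, the left-hand side is $o_P(1)$. Now (10) yields

$$\sqrt n\,(\mu_n^*-\mu)=\sum_i\partial_i\Lambda(\sigma)\star\sqrt n\,\zeta_{n,i}+o_P(1)$$

in the norm $\|\cdot\|_{\infty,\tau}$. Convolution with a fixed element of $\mathcal M_\tau$ is a bounded linear operator on $\mathbb D(\tau)$. The continuous mapping theorem gives the centered Gaussian limit, jointly with that of $\sqrt n\,(A_n^*-A)$. $\square$

## 7. Comments

**7.1. Infinite environments.** Theorem 1 does not extend to arbitrary Markov environments. Let $J_t=J_0+t/h$ modulo one, with $J_0$ uniform, and let $S$ be the Cox process with intensity $1+\cos(2\pi J_t)$. The integrated intensity over each sampling interval equals $h$. The counts are therefore independent and Poisson with mean $h$, although $S$ is not a Poisson process.

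**7.2. Jumps at the switching times.** The theorem also fails for general Markov additive processes with a finite environment. The process $S_t=J_t-J_0$ is of this type. For the three chains of Section 3 it has three different laws, but the law of its values at integer times is the same. The proof breaks down because the dependence on $u$ in (7) is no longer confined to the diagonal.

**7.3. Concluding remarks.** Identification and consistency hold at every sampling interval, whereas our general rate results exclude countably many. We do not know whether condition (R) can be dropped from Theorem 3, or at which points of $\mathcal H(A)$ the rate in Theorem 2(b) actually fails.

We have not shown that the plug-in estimator is efficient, and its limit theorem uses a weighted norm. For $m=1$, Coca (2018) obtains an efficient limit in the unweighted norm under mild conditions on the claims, and a corresponding result for $m>1$ would be of interest. Finally, our constants depend on $\vartheta$ and $h$. They must be expected to be large when two regimes are similar or when many claims or changes of state fall into one interval.
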